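\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fw}{\mathsf{f}}
\newcommand{\rv}{\mathsf{r}}

\title{Optimal performance guarantees for minimizing set functions on a matroid, with two reference values or with none}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for minimizing an increasing set function over the bases of a matroid are usually measured from one reference value, taken at the empty set or at the full set. We determine the best value reachable with polynomially many queries as a function of where the optimum lies between the two references. We obtain this curve in closed form for supermodular functions, for submodular functions, and for general functions whose submodularity ratio and curvature are measured from the empty set. The supermodular curve has the two optimal ratios of Sviridenko, Vondr\'ak and Ward as its end slopes and improves on both everywhere in between. We then remove the references. For an arbitrary set function whose discrete derivatives can fall by $A$ and rise by $B$ in total, the optimal additive error is $\min\{(A+B)/4,\,(3A+B)/8\}$. Finally, we show that the known forward and reverse greedy guarantees are tight on the same instances.
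\end{abstract}

\section{Introduction}

Actuator placement and multi-robot task allocation lead to the minimization of an increasing set function $f:2^V\to\R$ over the bases of a matroid, and the objective is often neither submodular nor supermodular. Karaca, Tihanyi and Kamgarpour~\cite{KTK} analyzed two greedy algorithms for this problem. If $f$ has submodularity ratio $\gamma$ and curvature $\alpha$, and $S^*$ is optimal, then the forward and reverse greedy solutions satisfy
\begin{equation}\label{eq:ktk}
\frac{f(S^\fw)-f(\emptyset)}{f(S^*)-f(\emptyset)}\le\frac1{\gamma(1-\alpha)},
\qquad
\frac{f(V)-f(S^\rv)}{f(V)-f(S^*)}\ge\frac{1-\alpha}{1+(1-\gamma)(1-\alpha)}.
\end{equation}
They observed that the position of $f(S^*)$ between the reference values $f(\emptyset)$ and $f(V)$ decides which bound is better. They suggested running both algorithms, and left the tightness of the bounds open.

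The strongest known guarantees also use one reference at a time. For supermodular $f$, Sviridenko, Vondr\'ak and Ward~\cite{SVW} found the optimal value of each ratio in \eqref{eq:ktk}. For submodular $f$, the first bound cannot be improved~\cite{IJB}. For general $f$, the second ratio can be brought arbitrarily close to $1-e^{-(1-\alpha)}$, see \cite{Fu} and its references. These results do not say what is achievable when the optimum lies a given fraction of the way from $f(\emptyset)$ to $f(V)$. This is our first question.

As stressed in \cite{KTK}, both references can be far from the values of the bases, which makes both ratios uninformative. A guarantee that depends only on how far the discrete derivatives can fall and rise would avoid this. Finding the best such guarantee is our second question.

Theorem~\ref{thm:curve} answers the first question exactly for three classes of functions, on all matroids. In the supermodular case, it gives the complete approximation curve of the equivalent problem of monotone submodular maximization with bounded curvature. It also shows when to work in each direction: a forward relaxation is optimal up to the fraction $\gamma/(1+\gamma)$, and a reverse relaxation is optimal beyond it. Theorem~\ref{thm:free} answers the second question for all set functions, by a deterministic local search on several bases that repel each other. Proposition~\ref{prop:greedy} settles the tightness question of \cite{KTK}. One case is not fully resolved. For the class of \cite{KTK} with both $\gamma<1$ and $\alpha>0$, we determine the optimal error only up to a universal constant factor, and its maximum only to first order near the modular case.

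Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:two} and~\ref{sec:free} treat the two questions, and Section~\ref{sec:compar} compares the results with the greedy algorithms.

\section{Preliminaries}\label{sec:prelim}

\subsection{Properties of set functions and matroids}

Let $n=|V|$, $\rho_j(S)=f(S\cup j)-f(S)$ and $w_j=\rho_j(\emptyset)$. For a vector $c$, we write $c(S)=\sum_{j\in S}c_j$. The indicator vector of $S$ is $\one_S$, and $z_+=\max\{z,0\}$. Throughout, $\gamma\in(0,1]$ and $\alpha\in[0,1)$.

\begin{definition}
The class $\C(\gamma,\alpha)$ consists of the increasing functions with
\[
(1-\alpha)\rho_j(S)\le\rho_j(R)\le\rho_j(S)/\gamma\qquad\text{for all }j\text{ and all }S\subseteq R\subseteq V\setminus j.
\]
The larger class $\C^\emptyset(\gamma,\alpha)$ requires these inequalities only for $S=\emptyset$.
\end{definition}

The first class is the one in \eqref{eq:ktk}. Its members are supermodular when $\alpha=0$ and submodular when $\gamma=1$. The second measures the parameters from the empty set, as \cite[Corollary~1]{KTK} does for independent sets $R$.

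Let the matroid have rank $N\ge1$ and base polytope $\B$. The multilinear extension of $f$ is $F(x)=\E f(R)$, where $R$ contains each $j$ independently with probability $x_j$. We use the following standard facts.

\begin{itemize}
\item[(F1)] For bases $S$ and $O$, there is a bijection $\pi:S\setminus O\to O\setminus S$ such that every $(S\setminus s)\cup\pi(s)$ is a base~\cite{Brualdi}.
\item[(F2)] In polynomial time, one can minimize over $\B$ a separable convex quadratic, or the Lov\'asz extension of a submodular function. One can also write any $x\in\B$ as a convex combination of bases~\cite{Fujishige,GLS}.
\item[(F3)] If $f$ is supermodular, then $F$ is convex along every direction $d\ge0$ or $d\le0$. Moreover, any $x\in\B$ can be rounded in polynomial time to a random base $S$ with $\E f(S)\le F(x)$~\cite{CCPV,Vondrak}.
\end{itemize}

\subsection{Problem formulation}

We minimize $f$ over the bases, given a value oracle, an independence oracle and the parameters of the class. Real arithmetic has unit cost. An increasing nonconstant function is \emph{normalized} by rescaling it so that $f(\emptyset)=0$ and $f(V)=1$. Then $f(S^*)$ is the position of the optimum between the references.

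\begin{definition}
For $\theta\in(0,1)$, the \emph{optimal guarantee} $\Psi_{\gamma,\alpha}(\theta)$ is the infimum of all $\psi$ with the following property. Some randomized algorithm with polynomially many value queries returns a base $S$ with $\E f(S)\le\psi$, for every matroid and every normalized $f\in\C(\gamma,\alpha)$ with $f(S^*)\le\theta$. We define $\Psi^\emptyset_{\gamma,\alpha}$ in the same way for $\C^\emptyset(\gamma,\alpha)$.
\end{definition}

The algorithms below are tuned to $\theta$, but they need not know it. Their guarantees are continuous on $[0,1]$, so one can try a fine grid of values and keep the best base.

\section{Algorithms that use both reference values}\label{sec:two}

Define
\[
t=\frac1{\gamma(1-\alpha)}-1,\qquad q=q(\theta)=\frac{(1+t)\theta}{1+t\theta},\qquad
\kappa^\fw(x)=(1-x)^{\frac{1-x}{x}},\qquad \kappa^\rv(x)=x^{\frac{x}{1-x}}.
\]
We will often use the identities
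\begin{equation}\label{eq:q}
\frac{q}{1-q}=(1+t)\frac{\theta}{1-\theta},\qquad q-\theta=t\theta(1-q)=\frac{t}{1+t}(1-\theta)q.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:curve}
Let $\theta\in(0,1)$.
\begin{itemize}
\item[(i)] For all $\gamma$ and $\alpha$,
\[
\Psi_{\gamma,\alpha}(\theta)\ \ge\ \theta+(q-\theta)\min\{\kappa^\fw(q),\kappa^\rv(q)\},
\]
and equality holds in the supermodular case $\alpha=0$.
\item[(ii)] In the submodular case, $\Psi_{1,\alpha}(\theta)=q$.
\item[(iii)] For all $\gamma$ and $\alpha$,
\[
\Psi_{\gamma,\alpha}(\theta)\le\Psi^\emptyset_{\gamma,\alpha}(\theta)=\theta+\Delta,\qquad
\Delta=\frac{1+t\theta-\sqrt{(1-t\theta)^2+4t\theta^2}}{2}.
\]
\end{itemize}
The upper bounds are attained within any $\varepsilon>0$ in polynomial time on every matroid. The lower bounds hold for uniform matroids, and beating them by a fixed $\varepsilon$ requires $e^{\Omega(n)}$ queries.
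\end{theorem}

Sections~\ref{sec:sup} and~\ref{sec:convex} prove the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

\subsection{Forward and reverse relaxations and the performance guarantee}\label{sec:sup}

Let $\alpha=0$, so that $t=1/\gamma-1$. The function $g(S)=f(S)-w(S)$ is nonnegative and supermodular. Its multilinear extension satisfies $0\le\partial_jG\le tw_j$. Put
\[
H^\fw(x)=x(1-x)\kappa^\fw(x)=x(1-x)^{1/x},\qquad H^\rv(x)=x(1-x)\kappa^\rv(x)=H^\fw(1-x),
\]
with value zero at $0$ and $1$. Both functions are concave. To see this, write $H^\fw=xe^{\phi}$ with $\phi=\ln(1-x)/x$. The power series of $\phi$ gives $|\phi'|\le1/(1-x)$, and hence
\[
(H^\fw)''=e^\phi\big[(x\phi)''+x(\phi')^2\big]=e^\phi\big[-(1-x)^{-2}+x(\phi')^2\big]\le0.
\]

The next lemma attaches an affine relaxation to every fractional point $x$. The forward version follows a path from $\emptyset$ to $x$, and the reverse version follows a path from $V$ to $x$. The paths obey the differential equation of measured continuous greedy~\cite{FNS}, but each element starts at its own time, so that all of them reach $x$ together.

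\begin{lemma}\label{lem:affine}
Let $H\in\{H^\fw,H^\rv\}$, $\sigma\in[0,1]$ and $x\in[0,1]^V$. There is an affine function $\Lambda_x$ such that
\begin{align}
\Lambda_x(\one_O)&\le(1-\sigma)g(O)+\sigma g(V)\quad\text{for all }O\subseteq V,\label{eq:L1}\\
\Lambda_x(x)&\ge G(x)-t\sum_jw_j\big(H(x_j)-\sigma(1-x_j)\big)_+.\label{eq:L2}
\end{align}
With $O(n)$ queries, one can sample an unbiased estimate of its gradient whose $j$th entry lies in $[0,2tw_j]$.
\end{lemma}

\begin{proof}
For $\xi\in[0,1]$ and $s\in(0,1]$, let
\[
y(\xi,s)=\big(1-(1-\xi)s^{-\xi}\big)_+,\qquad \tau(\xi)=(1-\xi)^{1/\xi},\qquad \tau(0)=1/e.
\]
Then $y(\xi,s)=0$ for $s\le\tau(\xi)$, and $y(\xi,1)=\xi$. For $s\ne\tau(\xi)$,
\begin{equation}\label{eq:ode}
\xi(1-y)=s\,\partial_sy+\xi\,\mathbb{I}[s<\tau(\xi)].
\end{equation}
The function $\ln(1-\xi)-\xi\ln s$ is concave in $\xi$ and vanishes at $0$, so it decreases once it is negative. Thus $y$ is nondecreasing in $\xi$. The integral $J(\xi)=\int_0^1y(\xi,s)\,ds$ is continuous, with $J(0)=0$ and $J(1)=1$. For $\xi<1$, it equals $\tau^{1-\xi}-\tau=\xi\tau/(1-\xi)$. Hence $(1-\xi)J(\xi)=H^\fw(\xi)$.

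\emph{Forward relaxation.} Let $y_j(s)=y(x_j,s)$, and define
\[
\Lambda_x(o)=\int_0^1\Big[G(y)+\sum_jo_j(1-y_j)\partial_jG(y)\Big]ds-t\sum_j(1-o_j)w_j\big(J(x_j)-\sigma\big)_+.
\]
For every $\eta\in[0,1]$, we have
\begin{align*}
G(y)+\sum_{j\in O}(1-y_j)\partial_jG(y)&\le G(y\vee\one_O)\\
&\le G\big((1-\eta)\one_O+\eta\one_V\big)+t\sum_{j\notin O}w_j(y_j-\eta)_+\\
&\le(1-\eta)g(O)+\eta g(V)+t\sum_{j\notin O}w_j(y_j-\eta)_+.
\end{align*}
The first and third inequalities use the convexity in (F3). The second uses $0\le\partial_jG\le tw_j$. Choose $\xi$ with $J(\xi)=\sigma$, put $\eta=y(\xi,s)$, and integrate over $s$. Since $y$ is monotone in its first argument, $(y_j-\eta)_+$ integrates to $(J(x_j)-\sigma)_+$. This proves \eqref{eq:L1}.

At $o=x$, identity \eqref{eq:ode} and $\partial_jG\ge0$ show that the integrand is at least $\frac{d}{ds}[sG(y(s))]$. So the integral is at least $G(x)$, which proves \eqref{eq:L2}.

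\emph{Reverse relaxation.} Let $z_j(s)=1-y(1-x_j,s)$, and define
\[
\Lambda_x(o)=\sigma g(V)+\int_\sigma^1\Big[G(z)-\sum_j(1-o_j)z_j\partial_jG(z)\Big]ds.
\]
At $o=\one_O$, the integrand is at most $G(z\wedge\one_O)\le g(O)$, by (F3) and monotonicity. This proves \eqref{eq:L1}. At $o=x$, identity \eqref{eq:ode} turns the integrand into
\[
\frac{d}{ds}\big[sG(z(s))\big]-\sum_j(1-x_j)\,\mathbb{I}[s<\tau(1-x_j)]\,\partial_jG(z).
\]
The first term integrates to at least $G(x)-\sigma g(V)$. The $j$th summand integrates to at most $tw_j(1-x_j)(\tau(1-x_j)-\sigma)_+$. Since $(1-x_j)\tau(1-x_j)=H^\rv(x_j)$, this proves \eqref{eq:L2}.

To estimate the gradient, draw $s$ uniformly, draw a set $R$ with independent marginals $y(s)$ or $z(s)$, and replace $\partial_jG$ by $g(R\cup j)-g(R\setminus j)$.
\end{proof}

Let $\kappa$ be the smaller of $\kappa^\fw(q)$ and $\kappa^\rv(q)$, and let $H$ be the corresponding function. Write the tangent to $H$ at $q$ as $T_0(1-\xi)+T_1\xi$. Concavity gives $T_0,T_1\ge0$, and then $H(q)\le q(1-q)$ gives $T_0,T_1\le1$. Set
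\[
\sigma=(1-\gamma)T_0,\qquad\lambda=1-\sigma+tT_1,\qquad L_x(o)=\Lambda_x(o)+\sigma w(V)+\lambda\sum_jw_jo_j.
\]
Algorithm~\ref{alg:sup} runs online gradient descent~\cite{Zinkevich} on these relaxations. Such reductions to online linear optimization are familiar in submodular maximization, see~\cite{PA}.

\begin{algorithm}[t]
\caption{Descent on the forward or reverse relaxation}\label{alg:sup}
\begin{algorithmic}[1]
\State Let $m=\lceil n(1+3t)^2/\varepsilon^2\rceil$, and choose any $x^1\in\B$
\For{$i=1,\dots,m$}
\State Sample an estimate $\zeta^i$ of $\nabla L_{x^i}$ using Lemma~\ref{lem:affine}
\State Let $x^{i+1}$ be the projection of $x^i-\frac{\sqrt{n/m}}{1+3t}\,\zeta^i$ onto $\B$
\EndFor
\State Choose $i\in\{1,\dots,m\}$ uniformly, and round $x^i$ to a base $S$ using (F3)
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:curve}(i)]
Since $\sigma\le T_0$ and $t(T_0-\sigma)=\sigma$, the tangent inequality gives
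\[
t\big(H(\xi)-\sigma(1-\xi)\big)_+\le\sigma(1-\xi)+tT_1\xi.
\]
Together with \eqref{eq:L2} and $F(x)=G(x)+\sum_jw_jx_j$, this yields $F(x)\le L_x(x)$ for every $x$. On the other hand, \eqref{eq:L1} and $w(S^*)\le f(S^*)\le\theta$ yield
\begin{align*}
L_x(\one_{S^*})\le\sigma+\lambda\theta&=\theta+t\big[T_0\gamma(1-\theta)+T_1\theta\big]\\
&=\theta+\frac{t\theta}{q}H(q)=\theta+(q-\theta)\kappa.
\end{align*}
The last two equalities use \eqref{eq:q}.

The estimates satisfy $\|\zeta^i\|_2\le(1+3t)w(V)\le1+3t$, and $\B$ has diameter at most $\sqrt n$. The standard regret bound for projected gradient descent therefore gives
\[
\sum_{i=1}^m\langle\zeta^i,x^i-\one_{S^*}\rangle\le(1+3t)\sqrt{nm}\le m\varepsilon.
\]
Taking expectations, we obtain
\[
\E f(S)\le\frac1m\sum_i\E L_{x^i}(x^i)\le\frac1m\sum_i\E L_{x^i}(\one_{S^*})+\varepsilon\le\theta+(q-\theta)\kappa+\varepsilon.\qedhere
\]
\end{proof}

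The function $\kappa^\rv$ decreases from $1$ to $1/e$, and $\kappa^\fw(x)=\kappa^\rv(1-x)$. So the forward relaxation is chosen when $q\le1/2$, that is, when $\theta\le\gamma/(1+\gamma)$.

After complementation, \cite[Theorems~6.1 and~6.2]{SVW} bound the error $f(S)-\theta$ by $\min\{t\theta,(1-\gamma)(1-\theta)\}/e$, up to $\varepsilon$. By \eqref{eq:q}, the optimal error is
\[
\min\big\{t\theta\,(1-q)^{1/q},\ (1-\gamma)(1-\theta)\,q^{1/(1-q)}\big\}.
\]
For $\gamma<1$, this is strictly smaller at every $\theta\in(0,1)$. The factor $1/e$ is recovered at the two ends and becomes $1/4$ at the crossover. The factor $(1-q)^{1/q}$ also occurs in \cite{FNS,FSS}, in guarantees that depend on the density of the constraint. For a cardinality constraint with $q=N/n$, it is shown in \cite{FSS} to be tight when $1/q$ is an integer. Here $q$ is determined by the value of the optimum, and the matroid is arbitrary.

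\subsection{Convex programs and the performance guarantees}\label{sec:convex}

Both algorithms of this section are deterministic. Each solves a convex program over $\B$, decomposes the solution $x$ by (F2), and returns the best base in the decomposition. It suffices to bound $\E f(S)$ for a random base $S$ with marginals $x$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:curve}(ii)]
Let $x$ minimize the Lov\'asz extension. Number the elements so that $x_1\ge\dots\ge x_n$, and put $m_j=\rho_j(\{1,\dots,j-1\})\ge0$. Then $\sum_jm_j=1$, and the value of the extension is $\sum_jm_jx_j\le f(S^*)\le\theta$.

Let $T=\{j:q(x_j)>U\}$, where $U$ is uniform on $[0,1]$ and independent of $S$. The set $T$ is a prefix, so $\E f(T)=\sum_jm_jq(x_j)$. The derivatives lie in $[(1-\alpha)w_j,w_j]$, and hence
\[
f(S)-f(T)\le w(S\setminus T)-(1-\alpha)w(T\setminus S).
\]
The right side has mean zero, because $x_j(1-q(x_j))=(1-\alpha)(1-x_j)q(x_j)$. Since $q(\cdot)$ is increasing and concave, $\E f(S)\le\sum_jm_jq(x_j)\le q(\theta)$.
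\end{proof}

For part (iii), note that $\Delta$ is the smaller root of
\[
\chi(z)=z^2-(1+t\theta)z+t\theta(1-\theta).
\]
As $\chi(1-\theta)<0$, it is the only root in $[0,1-\theta]$. Substitution shows that the curve has the parametrization
\begin{equation}\label{eq:param}
\theta=\frac{p}{1+tp(1-p)},\qquad\theta+\Delta=\frac{p+tp(1-p)}{1+tp(1-p)},\qquad p\in(0,1),
\end{equation}
in which $\theta$ increases from $0$ to $1$ with $p$. The next proof hedges against interval costs by randomizing, as is done for minmax regret in~\cite{MJC}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:curve}(iii)]
Let $\ell_j=(1-\alpha)w_j$, so that the derivatives lie in $[\ell_j,(1+t)\ell_j]$. Take $p$ from \eqref{eq:param}, put $\eta=t(1-p)^2$, and let $x$ minimize
\[
\sum_j\ell_j\big((1+\eta)x_j+tx_j^2/2\big)
\]
over $\B$. With $o=\one_{S^*}$, optimality gives $\sum_j\ell_j(1+\eta+tx_j)(o_j-x_j)\ge0$. Therefore
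\begin{align*}
\E f(S)-f(S^*)&\le\sum_j\ell_j\big[(1+t)x_j(1-o_j)-(1-x_j)o_j\big]\\
&=\sum_j\ell_j\big[tx_j(1-x_j)-(1+tx_j)(o_j-x_j)\big]\\
&\le\sum_j\ell_j\big[tx_j(1-x_j)+\eta(o_j-x_j)\big]\\
&\le tp^2\sum_j\ell_j(1-x_j)+\eta\,\ell(S^*).
\end{align*}
The last step uses $p^2(1-\xi)+(1-p)^2\xi-\xi(1-\xi)=(\xi-p)^2$. The reference $f(V)$ gives $\sum_j\ell_j(1-x_j)\le1-\E f(S)$, and the reference $f(\emptyset)$ gives $\ell(S^*)\le f(S^*)\le\theta$. Hence
\[
\E f(S)\le\frac{(1+t(1-p)^2)\theta+tp^2}{1+tp^2}=\theta+\Delta,
\]
where the equality follows from \eqref{eq:param}.
\end{proof}

The larger root of $\chi$ is at least $(1+t\theta)/2$, so $\Delta\le2t\theta(1-\theta)/(1+t\theta)=2(q-\theta)$. Thus the errors in parts (i) and (iii) differ by a factor of at most $2e$, for all parameters.

\subsection{Matching lower bounds}\label{sec:lower}

We hide an optimal base by the symmetry method of \cite{FMV,Vondrak}. Fix a rational $p\in(0,1)$ and a small $\delta>0$, and take the uniform matroid of rank $pn$. Given a base $O$, describe a set $S$ by
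\[
u=\frac{|S\cap O|}{pn},\qquad v=\frac{|S\setminus O|}{(1-p)n},\qquad s=pu+(1-p)v=\frac{|S|}{n}.
\]

\begin{lemma}\label{lem:hide}
Suppose that there are functions $f_O$ and one function $h$ such that $f_O(S)=h(s)$ whenever $u-v\le\delta$. Let $c=\delta^2p^2(1-p)^2$. For every algorithm with at most $e^{cn}$ queries, there is an $O$ such that its output on $f_O$ has value $h(p)$ with probability at least $1-2e^{-cn}$.
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm, and run it on $S\mapsto h(|S|/n)$. Choose $O$ uniformly. We have $u-v=(|S\cap O|-p|S|)/(p(1-p)n)$. By Hoeffding's inequality for sampling without replacement, a fixed set has $u-v>\delta$ with probability at most $e^{-2cn}$. With the stated probability, this happens for neither a query nor the output, and then the run on $f_O$ is identical. Averaging over the random choices gives a fixed $O$.
\end{proof}

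We build such families from continuously differentiable functions $P$ on the triangle $0\le v\le u\le1$. Call $P$ \emph{balanced} if $(1-p)\partial_uP=p\,\partial_vP$ on the diagonal. Define
\begin{equation}\label{eq:lift}
f_O(S)=P(u',v'),\qquad u'=\max\{s,u-(1-p)\delta\},\qquad v'=\min\{s,v+p\delta\}.
\end{equation}

\begin{lemma}\label{lem:lift}
If $P$ is balanced, then Lemma~\ref{lem:hide} applies to \eqref{eq:lift} with $h(s)=P(s,s)$. Moreover, $f_O(O)\to P(1,0)$ as $\delta\to0$. For $S\subseteq R\subseteq V\setminus j$ and $j\in O$, the pair $pn\,(\rho_j(S),\rho_j(R))$ is an average of pairs $(\partial_uP(z),\partial_uP(z'))$ with $z\le z'$. For $j\notin O$, the same holds with $(1-p)n$ and $\partial_vP$.
\end{lemma}

\begin{proof}
The map $(u,v)\mapsto(u',v')$ is continuous and nondecreasing, and takes the unit square into the triangle. It equals $(s,s)$ when $u-v\le\delta$, and is a translation otherwise. This gives the first two claims. In both regions, the gradient of the composite function is $\nabla P(u',v')$. In the first region, this is because $P$ is balanced. Write each discrete derivative as the integral of a partial derivative. The integration points for $S$ lie below the corresponding points for $R$, which gives the last claim.
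\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:curve}]
All bounds are continuous in $\theta$. We may therefore decrease $\theta$ slightly, both to make $p$ below rational and to leave room for errors in $f_O(O)$ that vanish in the limit.

\emph{Parts (i) and (ii).} Let $t_0=1/\gamma-1$, and define $p$ and $r$ by
\[
r=\frac{1-p}{p}=\frac{\gamma(1-\theta)}{\theta}=\frac{1-q}{(1-\alpha)q}.
\]
Put
\[
P_0(u,v)=\theta u+(1-\theta)v-
\begin{cases}
t_0\theta(1-u)\big(1-(1-v)^r\big),&r\ge1,\\
(1-\gamma)(1-\theta)\,v\,\big(1-u^{1/r}\big),&r<1.
\end{cases}
\]
Then $P_0(0,0)=0$, $P_0(1,0)=\theta$ and $P_0(1,1)=1$. Differentiation gives
\[
\Big(\frac{\partial_uP_0}{\theta},\frac{\partial_vP_0}{r\theta}\Big)=
\begin{cases}
\big(1+t_0-t_0(1-v)^r,\ 1+t_0-t_0(1-u)(1-v)^{r-1}\big),&r\ge1,\\
\big(1+t_0vu^{1/r-1},\ 1+t_0u^{1/r}\big),&r<1.
\end{cases}
\]
Both entries lie in $[1,1/\gamma]$ and are nondecreasing in both variables. They agree on the diagonal, so $P_0$ is balanced.

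The piecewise linear function through $(0,0)$, $(p,q)$ and $(1,1)$ is concave, and its second slope is $1-\alpha$ times its first. Round its corner to obtain a continuously differentiable concave function $\varphi$ with the same endpoints and end slopes, and with $\varphi(p)$ arbitrarily close to $q$. Let $P(u,v)=P_0(\varphi(u),\varphi(v))$, which is again balanced.

Each partial derivative of $P$ is a product of two positive factors. One is nonincreasing and keeps at least the fraction $1-\alpha$ of its value. The other is nondecreasing and grows by a factor of at most $1/\gamma$. By Lemma~\ref{lem:lift}, $f_O$ is a normalized member of $\C(\gamma,\alpha)$. Lemma~\ref{lem:hide} then gives
\[
\Psi_{\gamma,\alpha}(\theta)\ge P_0(q,q).
\]
For $\gamma=1$, the right side is $q$, which proves (ii).

Suppose that $r\ge1$. Then $(1-q)^r=\kappa^\fw(q)^{1/(1-\alpha)}$. Bernoulli's inequality and $t_0/(1-\alpha)\le t$ give
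\[
q-P_0(q,q)\le t\theta(1-q)\big(1-\kappa^\fw(q)\big)=(q-\theta)\big(1-\kappa^\fw(q)\big).
\]
Suppose that $r<1$. Then $q^{1/r}=\kappa^\rv(q)^{1-\alpha}\ge\kappa^\rv(q)$ and $1-\gamma\le t/(1+t)$. So \eqref{eq:q} gives
\[
q-P_0(q,q)\le(q-\theta)\big(1-\kappa^\rv(q)\big).
\]
These two inequalities prove (i).

\emph{Part (iii).} Take $p$ from \eqref{eq:param}. For $S\ne\emptyset$, let
\[
f_O(S)=s+t(1-p)\min\{s,\ v+p\delta,\ p\}.
\]
Adding an element to a nonempty set raises this value by between $1/n$ and $(1+t)/n$. For large $n$, all singletons have the same value. Choose $f_O(\emptyset)$ so that every $w_j$ equals $1/((1-\alpha)n)$. Then $f_O\in\C^\emptyset(\gamma,\alpha)$ and $f_O(\emptyset)\to0$.

If $u-v\le\delta$, then $s\le v+p\delta$. So Lemma~\ref{lem:hide} applies, with $h(p)=p+tp(1-p)$. Also, $f_O(O)=p+tp(1-p)\delta$ and $f_O(V)=1+tp(1-p)$. Normalizing, and letting $n\to\infty$ and $\delta\to0$, gives the point \eqref{eq:param}.
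\end{proof}

\section{Repelling local search and the reference-free guarantee}\label{sec:free}

In this section, $f$ need not be increasing or normalized. We are given vectors $a,b\in\R_+^V$ such that
\begin{equation}\label{eq:ab}
-a_j\le\rho_j(R)-\rho_j(S)\le b_j\qquad\text{for all }j\text{ and all }S\subseteq R\subseteq V\setminus j.
\end{equation}
These are additive counterparts of the curvature and the submodularity ratio. The upper inequality is the approximate submodularity used for sensor placement in~\cite{KSG}. Let $A=a(V)$, $B=b(V)$ and
\[
\mathcal E(A,B)=\min\Big\{\frac{A+B}4,\ \frac{3A+B}8\Big\}.
\]
We assume $\mathcal E(A,B)>0$, since otherwise $f$ is modular.

Put $c_j=w_j+(b_j-a_j)/2$, and define a surrogate objective $\Phi$ and weights $d$ by
\[
(\Phi(S),\,d_j)=
\begin{cases}
\big((f(S)+c(S))/2,\ (3a_j+b_j)/4\big),&A\le B,\\
\big(c(S),\ (a_j+b_j)/2\big),&A>B.
\end{cases}
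\]
In both cases, $d(V)=2\mathcal E(A,B)$. Algorithm~\ref{alg:rep} keeps $k$ bases and locally minimizes
\[
\Pi(S_1,\dots,S_k)=\sum_i\Phi(S_i)-\frac1{k-1}\sum_{i<l}d(S_i\triangle S_l).
\]
Surrogate objectives for local search appear in \cite{FW,SVW}. The second term of $\Pi$ rewards disagreement between the bases.

\begin{algorithm}[t]
\caption{Repelling local search}\label{alg:rep}
\begin{algorithmic}[1]
\State Let $k=1+\lceil2/\varepsilon\rceil$ and $\eta=\varepsilon\,\mathcal E(A,B)/(2N)$
\State Set $S_1,\dots,S_k$ equal to a base that minimizes $c$
\While{one exchange in one $S_i$ gives a base and lowers $\Pi$ by more than $\eta$}
\State Perform this exchange
\EndWhile
\State Return the base $S_i$ with the smallest value of $f$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
For $\varepsilon\in(0,1)$, Algorithm~\ref{alg:rep} stops after $O(N/\varepsilon^2)$ exchanges and returns a base $S$ with
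\[
f(S)-f(S^*)\le(1+\varepsilon)\,\mathcal E(A,B).
\]
For every $A$ and $B$, guaranteeing expected error at most $(1-\varepsilon)\mathcal E(A,B)$ requires $e^{\Omega(n)}$ queries, even for increasing functions on uniform matroids.
\end{theorem}

We first need an exchange inequality. It compares a base with its union and its intersection with another base, as in~\cite{LMNS}.

\begin{lemma}\label{lem:exch}
Let $S$ and $O$ be bases, take $\pi$ from (F1), and write $S^s=(S\setminus s)\cup\pi(s)$. Then
\[
f(S)-f(O)\le\sum_{s\in S\setminus O}\big[\Phi(S)-\Phi(S^s)\big]+d(S\triangle O).
\]
\end{lemma}

\begin{proof}
Put $r_j=(a_j+b_j)/2$. Every derivative with respect to $j$ lies in $[c_j-r_j,c_j+r_j]$. Hence each of
\[
f(S)-f(O)\qquad\text{and}\qquad[f(S\cup O)-f(O)]-[f(O)-f(S\cap O)]
\]
is at most $c(S)-c(O)+r(S\triangle O)$. Note that $c(S)-c(O)=\sum_s[c(S)-c(S^s)]$. The bound on the first expression proves the lemma when $A>B$.

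For $A\le B$, telescoping and the lower inequality in \eqref{eq:ab} give
\begin{align*}
f(S)-f(S\cap O)&\le\sum_s\big[\rho_s(S\setminus s)+a_s\big],\\
f(S\cup O)-f(S)&\ge\sum_s\big[\rho_{\pi(s)}(S\setminus s)-a_{\pi(s)}\big].
\end{align*}
Since $\rho_s(S\setminus s)-\rho_{\pi(s)}(S\setminus s)=f(S)-f(S^s)$, subtraction yields
\[
2f(S)-f(S\cap O)-f(S\cup O)\le\sum_s\big[f(S)-f(S^s)\big]+a(S\triangle O).
\]
Add the bound on the second expression, and divide by two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Write $\mathcal E=\mathcal E(A,B)$. For all $S$, we have $|f(S)-f(\emptyset)-c(S)|\le(A+B)/2\le4\mathcal E$. So no $\Phi(S_i)$ falls more than $4\mathcal E$ below its initial value. The term subtracted in $\Pi$ starts at zero and is at most $k\,d(V)/2=k\mathcal E$. Hence there are at most $5k\mathcal E/\eta=O(N/\varepsilon^2)$ exchanges.

At termination, let $n_j$ be the number of indices $i$ with $j\in S_i\triangle S^*$. Changing the membership of $j$ in one such $S_i$ changes $\sum_{i<l}d(S_i\triangle S_l)$ by
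\[
d_j\big[(n_j-1)-(k-n_j)\big]=d_j(2n_j-k-1).
\]
Sum the termination condition over the exchanges that (F1) provides between each $S_i$ and $S^*$. There are at most $kN$ of them, and $j$ takes part in exactly $n_j$. Thus
\[
\sum_i\sum_{s\in S_i\setminus S^*}\big[\Phi(S_i)-\Phi(S_i^s)\big]+\sum_jd_j\frac{n_j(2n_j-k-1)}{k-1}\le kN\eta.
\]
Now apply Lemma~\ref{lem:exch} to each $S_i$, and use $\sum_id(S_i\triangle S^*)=\sum_jd_jn_j$. We obtain
\[
\frac1k\sum_i\big[f(S_i)-f(S^*)\big]\le N\eta+\sum_jd_j\frac{2n_j(k-n_j)}{k(k-1)}\le N\eta+\frac{k}{k-1}\mathcal E\le(1+\varepsilon)\mathcal E.
\]

For the lower bound, use the notation of Section~\ref{sec:lower} with $p=1/2$, and let $K=\min\{A,B\}$. Let $\varphi$ be $\min\{\cdot,1/2\}$ with its corner rounded, so that it is concave with $0\le\varphi'\le1$. The function
\[
P(u,v)=\frac{B-K}2\,uv+\frac{A-K}2\big(\varphi(u)+\varphi(v)\big)
\]
is balanced. Define
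\begin{equation}\label{eq:hardadd}
f_O(S)=P(u',v')-\frac K2(u-v-\delta)_++(1+K)s.
\end{equation}
By Lemma~\ref{lem:lift}, a derivative of the first term falls by at most $(A-K)/n$ and rises by at most $(B-K)/n$. A derivative of the second term stays in $[-K/n,0]$ for $j\in O$, and in $[0,K/n]$ for $j\notin O$. So \eqref{eq:ab} holds with $a_j=A/n$ and $b_j=B/n$, and every derivative of $f_O$ is at least $1/n$.

Lemma~\ref{lem:hide} applies to \eqref{eq:hardadd}. As $\delta$ and the rounding tend to zero,
\[
h(1/2)-f_O(O)\ \longrightarrow\ \frac{B-K}8+\frac{A-K}4+\frac K2=\frac{2A+B+K}8=\mathcal E.\qedhere
\]
\end{proof}

For example, apply Theorem~\ref{thm:free} to $-g$, where $g$ is any submodular function. It shows that $g$ can be maximized over the bases with error arbitrarily close to
\[
\frac18\sum_j\big[g(j)-g(\emptyset)-g(V)+g(V\setminus j)\big],
\]
and that $1/8$ is optimal. No constant approximation ratio is possible for that problem~\cite{Vondrak}.

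The theorem also determines the largest error on $\C(\gamma,\alpha)$ to first order as $(\gamma,\alpha)\to(1,0)$.

\begin{corollary}\label{cor:first}
For all $\gamma$ and $\alpha$,
\[
\frac{\mathcal E(\alpha,1-\gamma)}{1+(\alpha+1-\gamma)/2}\ \le\ \sup_\theta\big[\Psi_{\gamma,\alpha}(\theta)-\theta\big]\ \le\ \frac{\mathcal E(\alpha,1-\gamma)}{\gamma(1-\alpha)}.
\]
\end{corollary}

\begin{proof}
A normalized $f\in\C(\gamma,\alpha)$ satisfies \eqref{eq:ab} with $a_j=\alpha w_j/\gamma$ and $b_j=(1-\gamma)w_j/\gamma$, and it has $w(V)\le1/(1-\alpha)$. This gives the upper bound. For the lower bound, take \eqref{eq:hardadd} with $A=\alpha$ and $B=1-\gamma$. Its derivatives are at least $1/n$, so it belongs to $\C(\gamma,\alpha)$. Finally, $f_O(V)-f_O(\emptyset)=1+(A+B)/2$.
\end{proof}

\section{Comparison of the performance guarantees}\label{sec:compar}

By \eqref{eq:ktk}, the better of the two greedy solutions has normalized value at most
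\[
\Gamma(\theta)=\min\Big\{(1+t)\theta,\ 1-\frac{(1-\alpha)(1-\theta)}{1+(1-\gamma)(1-\alpha)}\Big\}.
\]
The two lines meet at $\theta_0=\gamma(1-\alpha)/(2-\alpha)$, where their value is $1/(2-\alpha)$. The next result shows that $\Gamma$ is the true worst case.

\begin{proposition}\label{prop:greedy}
For all $\gamma$, $\alpha$, $\theta\in(0,1)$ and $\varepsilon>0$, there are a partition matroid and a normalized $f\in\C(\gamma,\alpha)$ with $f(S^*)\le\theta$ on which, for some resolution of ties, both greedy algorithms return the same base of value at least $\Gamma(\theta)-\varepsilon$. In particular, taking $\theta=\theta_0$ shows that both bounds in \eqref{eq:ktk} are tight simultaneously.
\end{proposition}

\begin{proof}
Take $M$ blocks of $m\ge2$ pairs each. Every pair has one element in a set $S$ and one in a set $O$, and a base takes one element from each pair. For a set $X$, let $k_i$ and $l_i$ count the elements of $X\cap S$ and $X\cap O$ in block $i$. Put $k_0=m$, $l_{M+1}=0$ and
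\[
\mu(k)=k-\alpha\,\mathbb{I}[k=m],\qquad\nu(l)=(1-\alpha)l+\alpha\,\mathbb{I}[l>0].
\]
Both functions have nonincreasing increments in $[1-\alpha,1]$, and $\nu(m)\le\mu(m)$. Define
\[
f(X)=\sum_{i=1}^M\gamma^{-i}\Big[\mu(k_i)+\nu(l_i)\Big(\gamma+(1-\gamma)\frac{\mu(k_{i-1})}{\mu(m)}\Big)\Big].
\]
In block $i$, the derivatives for elements of $S$ and of $O$ are, respectively, an increment of $\mu$ and an increment of $\nu$, multiplied by
\[
\gamma^{-i}\Big(1+\frac{1-\gamma}\gamma\,\frac{\nu(l_{i+1})}{\mu(m)}\Big)
\qquad\text{and}\qquad
\gamma^{-i}\Big(\gamma+(1-\gamma)\frac{\mu(k_{i-1})}{\mu(m)}\Big).
\]
These multipliers are nondecreasing in $X$ and vary by a factor of at most $1/\gamma$. So $f\in\C(\gamma,\alpha)$.

Forward greedy can add the elements of $S$ in increasing block order. In block $i$, its choice costs at most $\gamma^{-i}$. Every available element of $O$ in that block, and every element of a later block, costs at least $\gamma^{-i}$.

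Reverse greedy can remove the elements of $O$ in decreasing block order. In block $i$, its choice saves at least $(1-\alpha)\gamma^{-i}$. Every element of $S$ in that block, and every element of an earlier block, saves at most this amount. Thus both algorithms return $S$.

With $C=\sum_i\gamma^{-i}$, we have
\[
f(S)=C\mu(m),\qquad f(V)=C\big(\mu(m)+\nu(m)\big),\qquad f(O)=\nu(m)\big(\gamma C+1/\gamma-1\big).
\]
As $m,M\to\infty$, the normalized pair $(f(O),f(S))$ tends to $(\theta_0,1/(2-\alpha))$. Adding a loop with a modular weight moves this pair along the segment towards $(0,0)$. Adding an element that lies in every base moves it towards $(1,1)$. Neither changes the other greedy choices, and in the limit the two segments form the graph of $\Gamma$.
\end{proof}

If $t>0$, then $\chi(t\theta)<0$, and so $\Delta<t\theta$. Hence the quadratic program of Section~\ref{sec:convex} has a strictly better guarantee than both greedy algorithms for all $\theta\le\theta_0$. This includes the point where their error is largest.

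That largest error is $(1-\gamma(1-\alpha))/(2-\alpha)$, which is asymptotic to $(\alpha+1-\gamma)/2$ near the modular case. By Corollary~\ref{cor:first}, the optimal error there is asymptotically smaller by a factor between two and four. The factor is two when $\alpha+\gamma\ge1$ and four when $\alpha=0$. Table~\ref{tab} lists some values for $t=1$.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Class & Guarantee & $\theta=1/5$ & $\theta=1/3$ & $\theta=3/5$\\
\midrule
$\C(1/2,0)$ & better greedy solution~\cite{KTK} & 0.400 & 0.556 & 0.733\\
 & better of the two ratios of~\cite{SVW} & 0.274 & 0.456 & 0.674\\
 & optimal, Theorem~\ref{thm:curve}(i) & 0.259 & 0.417 & 0.663\\
\midrule
$\C(1,1/2)$ & better greedy solution~\cite{KTK} & 0.400 & 0.667 & 0.800\\
 & optimal, Theorem~\ref{thm:curve}(ii) & 0.333 & 0.500 & 0.750\\
\midrule
$\C^\emptyset$ with $t=1$ & optimal, Theorem~\ref{thm:curve}(iii) & 0.353 & 0.529 & 0.768\\
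\bottomrule
\end{tabular}
\caption{Guaranteed value of $f(S)$ when $f(\emptyset)=0$, $f(V)=1$ and $f(S^*)\le\theta$.}\label{tab}
\end{table}

It remains open to find $\Psi_{\gamma,\alpha}$ exactly when both $\gamma<1$ and $\alpha>0$.

\begin{thebibliography}{99}
\small
\bibitem{KTK} O.~Karaca, D.~Tihanyi, M.~Kamgarpour. Performance guarantees of forward and reverse greedy algorithms for minimizing nonsupermodular nonsubmodular functions on a matroid. arXiv:2103.01135, 2021.
\bibitem{SVW} M.~Sviridenko, J.~Vondr\'ak, J.~Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Math. Oper. Res.} 42, 2017. Theorem numbers refer to arXiv:1311.4728.
\bibitem{IJB} R.~Iyer, S.~Jegelka, J.~Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. \emph{NeurIPS}, 2013.
\bibitem{Fu} S.~Fu, Y.~Qiao, D.~Tao, Z.~Wan, Q.~Zhang. Poisson exchange beyond submodularity: effective approximation algorithms for offline and online subset selection over matroids. arXiv:2609.24569, 2026.
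\bibitem{Brualdi} R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bull. Austral. Math. Soc.} 1, 1969.
\bibitem{Fujishige} S.~Fujishige. \emph{Submodular Functions and Optimization}, 2nd ed. Elsevier, 2005.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al, J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{Vondrak} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.} 42, 2013.
\bibitem{FNS} M.~Feldman, J.~Naor, R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. \emph{FOCS}, 2011.
\bibitem{Zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
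\bibitem{PA} M.~Pedramfar, V.~Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. \emph{NeurIPS}, 2024.
\bibitem{FSS} Y.~Filmus, R.~Schwartz, A.~V. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553, 2024.
\bibitem{MJC} A.~Mastin, P.~Jaillet, S.~Chin. Randomized minmax regret for combinatorial optimization under uncertainty. \emph{ISAAC}, 2015.
\bibitem{FMV} U.~Feige, V.~Mirrokni, J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{KSG} A.~Krause, A.~Singh, C.~Guestrin. Near-optimal sensor placements in Gaussian processes: theory, efficient algorithms and empirical studies. \emph{J. Mach. Learn. Res.} 9, 2008.
\bibitem{FW} Y.~Filmus, J.~Ward. A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. \emph{FOCS}, 2012.
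\bibitem{LMNS} J.~Lee, V.~Mirrokni, V.~Nagarajan, M.~Sviridenko. Non-monotone submodular maximization under matroid and knapsack constraints. \emph{STOC}, 2009.
\end{thebibliography}

\end{document}
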